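# ON THE CONVERGENCE THRESHOLD OF THE INTERMEDIATE NEWTON–KANTOROVICH METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Newton-type method for $F(x)+G(x)=0$ in Banach spaces in which $G'$ is frozen at the starting point. Let $M$ and $M_0$ be the Lipschitz and center-Lipschitz constants of $F'$, and let $L_0$ be the center-Lipschitz constant of $G'$. If $3M_0(M-M_0)\le L_0^2$, the method converges under the sharp condition that guarantees the existence of a solution. Examples in the plane show that the factor $3$ cannot be lowered to $2.31$. For larger $M$ we give an explicit criterion which is sharp to second order as $M_0/L_0\to0$, provided that $3MM_0\ge2(M_0+L_0)^2$.

**MSC 2020.** 65J15, 65H10, 47J25, 49M15.

**Key words.** Intermediate Newton–Kantorovich method, Banach space, center-Lipschitz condition, majorizing sequence, convergence threshold.

## 1. INTRODUCTION

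Let $X,Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F,G\colon D\to Y$ be Fréchet differentiable. We wish to solve

$$P(x):=F(x)+G(x)=0\tag{1}$$

by the intermediate Newton–Kantorovich method (INKM)

$$x_{n+1}=x_n-A(x_n)^{-1}P(x_n),\qquad A(x)=F'(x)+G'(x_0).\tag{2}$$

The choice $G=0$ gives Newton's method, and $F=0$ gives the modified Newton method. We write $U(x_0,t)$ and $\overline U(x_0,t)$ for open and closed balls.

Our hypotheses are those of Argyros and Khattri [4]: $A(x_0)$ has a bounded inverse and, for all $x,y\in D$,

$$\|A(x_0)^{-1}P(x_0)\|\le\eta,\tag{3}$$

$$\|A(x_0)^{-1}(F'(x)-F'(y))\|\le M\|x-y\|,\tag{4}$$

$$\|A(x_0)^{-1}(F'(x)-F'(x_0))\|\le M_0\|x-x_0\|,\tag{5}$$

$$\|A(x_0)^{-1}(G'(x)-G'(x_0))\|\le L_0\|x-x_0\|.\tag{6}$$

Here $\eta>0$, $M_0\le M$ and $K:=M_0+L_0>0$. We allow $M=\infty$, meaning that (4) is dropped.

If $2K\eta\le1$ and $\overline U(x_0,1/K)\subseteq D$, the modified Newton method produces a solution of (1); see [1, 7, 10]. If $2K\eta>1$, there may be no solution.

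The known conditions for the convergence of (INKM) are more restrictive. The scheme was studied by Uko and Velásquez Ossa [11]; see also [5]. After the linear part of $G$ is moved into $F$, the theorem of Zabrejko and Nguen [12] yields the condition $2(M+L_0)\eta\le1$. The closest earlier result, [4, Theorem 2.7], rests on conditions for the convergence of the majorizing sequence

$$t_0=0,\quad t_1=\eta,\quad t_{n+2}=t_{n+1}+\frac{M(t_{n+1}-t_n)+L_0(t_{n+1}+t_n)}{2(1-M_0t_{n+1})}(t_{n+1}-t_n),\tag{7}$$

which we quote in the form [4, (70)]. Every such condition implies

$$(M-M_0)K\eta^2\le1-2K\eta\tag{8}$$

(see Remark 2.6). So this approach reaches $2K\eta=1$ only if $M=M_0$, and the admissible $\eta$ tends to zero as $M$ grows.

For $G=0$, finer majorizing sequences and Lipschitz constants on restricted domains are used in [2, 3]. Newton's method without (4) is treated in [6, 9]; the criterion in [6] is $M_0\eta\le3-2\sqrt2$.

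Assume (3)–(6) and $\overline U(x_0,1/K)\subseteq D$. We prove that (INKM) converges to a solution under each of the following conditions:

$$M<\infty,\quad 3M_0(M-M_0)\le L_0^2\quad\text{and}\quad K\eta\le\frac12;\tag{9}$$

$$0<2M_0\le L_0\quad\text{and}\quad K\eta<\frac12-\max\left\{\frac{M_0^2}{2L_0^2},\ \frac{2M_0^2}{L_0^2}-\frac{M_0}{M+M_0}\right\};\tag{10}$$

$$K\eta\le\frac14.\tag{11}$$

All three follow from Theorem 2.7, which also contains the convergence theorem based on (7).

To measure their sharpness, let $h^\star=h^\star(M,M_0,L_0)$ be the supremum of the numbers $h$ with the following property: (INKM) is well defined and converges to a solution for every problem satisfying (3)–(6), $\overline U(x_0,1/K)\subseteq D$ and $K\eta\le h$. Theorem 3.3 establishes three facts.

- If $M<\infty$ and $M_0(M-M_0)\le\frac13L_0^2$, then $h^\star=\frac12$. In this range, which allows arbitrarily large $M/K$, the condition $2K\eta\le1$ is necessary and sufficient for convergence on the whole class.
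- The constant $\frac13$ cannot be replaced by any number above $\frac12(1-e^{-2})=0.4323\ldots$
- As $M_0/L_0\to0^+$, uniformly in $M\le\infty$ with $3MM_0\ge2K^2$,

$$h^\star=\frac12-\frac{2M_0^2}{L_0^2}+\frac{M_0}{M+M_0}+o\!\left(\frac{M_0^2}{L_0^2}\right).\tag{12}$$

We do not determine the best constant between $\frac13$ and $\frac12(1-e^{-2})$. Nor do we determine the exact value of $h^\star$ for fixed constants outside the first range.

The iterates of (INKM) can oscillate, and then adding up their step lengths is wasteful. We compare them with an auxiliary sequence, generated by explicit or implicit fixed point steps, and majorize the distance between the two sequences. The description of a point by bounds on its distance from $x_0$ and on its residual is taken from Ferreira and Svaiter [8].

Section 2 gives the scalar lemmas and the convergence theorem. Section 3 gives the examples proving sharpness, followed by a numerical example.

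## 2. SEMILOCAL CONVERGENCE OF (INKM)

Put

$$h=K\eta,\quad a=\frac{M_0}K,\quad b=\frac{L_0}K=1-a,\quad m=\frac MK,\quad\varphi(s)=h-s+\frac{s^2}2 .$$

We assume $h\le\frac12$ and write $\sigma=\sqrt{1-2h}$. We also use the notation $t_+=\max\{t,0\}$ and the function

$$\Psi(w)=w^2\quad(0\le w\le1),\qquad\Psi(w)=2w-1\quad(w\ge1).$$

A *state* is a triple $(s,p,\rho)$ of nonnegative numbers with $s+\rho<1$. Later, $s$ and $p$ will bound the norm and the residual of an auxiliary point, and $\rho$ will bound its distance from the current iterate.

Each of the following rules assigns to a state a number $q$ and a triple $(s^+,p^+,\rho^+)$. Throughout,

$$u=1-s,\qquad r=s+\rho,\qquad\bar s=(s+s^+)/2 .$$

**(R1)** (Allowed if $\rho=0$.) Set $q=p/(1-as)$, $\rho^+=0$, and

$$s^+=\min\{s+q,\ h+s^2/2+asq\},\qquad p^+=\big(b\bar s+\min\{mq/2,\ a(s+\bar s)\}\big)q .$$

**(R2)** Set $q=p$, $s^+=h+s^2/2$, $p^+=\bar sq$, and

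$$(1-ar)\rho^+=b(s+\rho/2)\rho+arq+\int_0^\rho\min\{mt,\ a(2r-t)\}\,dt .$$

**(R3)** (Allowed if $b>0$ and $m<\infty$.) Let $s^+$ be the unique root in $(0,1)$ of $s^+=h+\frac12\big(bs^2+a(s^+)^2\big)$. Set $q=p/(1-a\bar s)$, $p^+=b\bar sq$, and

$$(1-ar)\rho^+=b(s+\rho/2)\rho+m(\rho+q)^2/2 .$$

**Definition 2.1.** A *majorizing chain* is a sequence of states $(s_n,p_n,\rho_n)$ with the following properties, where triples are compared componentwise:

- $(s_0,p_0,\rho_0)\ge(0,h,0)$;
- for each $n$, some rule applied to the $n$-th state gives a number $q_n$ and a triple that is at most $(s_{n+1},p_{n+1},\rho_{n+1})$;
- $\sum q_n<\infty$ and $\rho_n\to0$.

All outputs of the rules are nondecreasing in $h,m,s,p,\rho$. We may therefore increase $h$ or $m$ when constructing a chain.

Three facts follow by direct substitution. First, (R1) takes $(0,h,0)$ to $(h,h^2/2,0)$. Second, the output of (R1) may be enlarged to

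$$s^+=s+q,\quad p^+=bsq+\frac{b+m}2q^2,\quad\text{and then}\quad p^+-\varphi(s^+)=p-\varphi(s)+\frac{m-a}2q^2.\tag{13}$$

Third, (R2) preserves the relation $p=\varphi(s)$, and its last formula can be written as

$$(1-ar)(\rho^+-\rho)=H_r(\rho)+arp-\rho\Big(u-\frac\rho2\Big),\qquad H_r(\rho)=\int_0^\rho\min\{(m+a)t,\ 2ar\}\,dt.\tag{14}$$

The first lemma tells us when a finite sequence of states can be completed to a chain.

**Lemma 2.2.** *Let $h=\frac12$, $b>0$, $m<\infty$ and $\kappa=m+1+2a$. Let $(s,p,\rho)$ be a state such that, with $q$ given by (R3),*

$$p\ge u^2/2,\qquad\kappa(\rho+q)<u.\tag{15}$$

*Then repeated application of (R3) produces states with $\sum(\rho_n+q_n)<\infty$.*

*Proof.* Put $\delta=s^+-s$, $z=\rho+q$ and $\ell=z/u$. A superscript $+$ marks the same quantities at the next step.

The equation for $s^+$ gives $(1-a\bar s)\delta=\varphi(s)=u^2/2$ and $\varphi(s^+)=b\bar s\delta$. Hence $\delta\le q$ and $p^+\ge\varphi(s^+)$. Also $\delta^+\le\delta$, since $b\bar s\le b\le1-a\bar s^+$. Consequently $\bar s\le s+z/2$ and $\bar s^+\le s+3z/2$.

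Let $d=1-a(s+3z/2)$. Since $z<u/(1+3a)$, we have $u/2<d\le1$. The formulas for $\rho^+$, for $q^+=b\bar sq/(1-a\bar s^+)$ and for $\delta$ give

$$z^+\le\frac{bs+(b+m)z/2}{d}\,z=\frac{d-u+\kappa z/2}{d}\,z,\qquad u^+\ge\frac{d-u/2}{d}\,u .$$

Therefore

$$\ell^+\le\ell\Big(1-\frac{u-\kappa z}{2d-u}\Big)\le\ell-\frac{1-\kappa\ell}{2}\,z .$$

So the new triple is a state satisfying (15), and $\ell$ decreases. Summing the last inequality gives $\sum z_n\le2\ell/(1-\kappa\ell)$, with $\ell$ taken at the initial state. □

**Lemma 2.3.** *If (9) holds, then a majorizing chain exists.*

*Proof.* We may take $h=\frac12$.

If $b=0$, then $m=a$. If $a=0$, then (R1) does not depend on $m$, and we may again take $m=a$. In both cases (13) gives $p_n=u_n^2/2$ and $q_n\le u_n/2$, and hence a chain.

Now let $0<a<1$. We may assume $m=a+b^2/(3a)$, so that

$$\kappa=1+3a+\frac{b^2}{3a}=\frac{1+a+10a^2}{3a}.$$

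One application of (R1) leads to $(s_1,p_1,\rho_1)=(\frac12,\frac18,0)$. By Lemma 2.2, it suffices to reach a state satisfying (15).

*Case 1: $\frac19\le a\le\frac12$.* At $(\frac12,\frac18,0)$, rule (R3) gives

$$q=s^+-s=\frac1{8(1-a\bar s)}.$$

From $\bar s\le\frac34$ we get $q\le\frac15$, and then $\bar s\le\frac35$. So (15) holds if $\kappa<4-2.4a$, that is, if $17.2a^2-11a+1<0$. This convex polynomial is negative at $\frac19$ and at $\frac12$, hence on the whole interval.

*Case 2: $\frac12<a<1$.* Continue with (13), and put $e_n=p_n-u_n^2/2$, so that $e_1=0$. Suppose that $q_j\le u_j/2$ for $1\le j<n$. These $q_j$ are at most $\frac14$ and their sum is at most $\frac12$. Thus

$$0\le e_n\le\frac{m-a}{16}=\frac{b^2}{48a}.$$

If $u_n>b/2$, then $2e_n\le b^2/12<bu_ns_n$, which gives $q_n\le u_n/2$. In that case also $q_n\ge b^2/8$. Hence we arrive at a state with $u=tb$, where $\frac14<t\le\frac12$.

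For (R3) at this state we have $1-a\bar s\ge b+au/2$, so

$$\frac qu\le\frac{t^2+1/(24a)}{2t+at^2}.$$

Since $b<a$, we have $\kappa\le\frac43(1+2a)$. Therefore

$$\kappa\Big(t^2+\frac1{24a}\Big)-at^2\le3t^2+\frac29<2t\qquad\Big(\frac14\le t\le\frac12\Big),$$

which proves (15).

*Case 3: $0<a<\frac19$.* Continue with (R2), so that $p_n=u_n^2/2$ and $u_{n+1}=u_n-u_n^2/2$. Let $N$ be the first index with $u_N\le\frac52a$. Put

$$\lambda=\frac65a,\qquad\bar\rho(u)=\lambda(u+a-2u^2).$$

We show that one may take $\rho_n=\bar\rho(u_n)$ for $1\le n\le N$. This is clear for $n=1$.

Let $\frac52a<u\le\frac12$ and $\rho=\bar\rho(u)$. Since $u+a\le1.4u$,

$$\rho\le\lambda s(u+a)\le1.68\,aus .$$

In particular $\rho/2\le aru$, and (14) gives

$$\rho^+\le(1-u)\rho+\frac{H_r(\rho)+aru^2/2}{1-ar}.$$

Moreover,

$$(1+a)r\le1-u+a+\big(1.68(1+a)-1\big)au\le1-0.6u+0.87au\le1-\frac u2 .$$

It follows that $r\le(1-ar)(1-u/2)$.

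Put $t=u/a>\frac52$. From $m+a\le1/(3a)$ and $\rho\le r\lambda(u+a)$ we obtain

$$H_r(\rho)\le6a^3r^2\,\Psi\Big(\frac{t+1}5\Big)\le\frac{a^3r}{10}(t^2+12t).$$

The second inequality follows from $(t-6)^2\ge0$ when $t\ge4$, and from $7t^2-36t+12\le0$ when $\frac52\le t\le4$.

Thus $H_r(\rho)+aru^2/2\le r\lambda(u^2/2+au)$. Using $u\le\frac12$, we conclude that

$$\begin{aligned}\rho^+&\le(1-u)\bar\rho(u)+\lambda\Big(1-\frac u2\Big)\Big(\frac{u^2}2+au\Big)\\&\le(1-u)\bar\rho(u)+\lambda\Big(\frac{u^2}2+au-\frac{u^4}2\Big)=\bar\rho\Big(u-\frac{u^2}2\Big).\end{aligned}$$

This justifies the choice of $\rho_n$.

It remains to check (15) at $n=N$. There $u>\frac52a-\frac{25}8a^2>2a$, so $t=u/a\in(2,\frac52]$. Rule (R3) gives $q\le u^2/(2b)\le(\frac12+\frac9{16}a)u^2$. Hence

$$\frac{\rho+q}{au}\le1.2+\frac{1.2}t+(0.5-1.83a)t\le2.93-4.55a .$$

By convexity, the last inequality needs checking only at $t=2$ and $t=\frac52$. Finally,

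$$\frac{3\kappa(\rho+q)}u\le(2.93-4.55a)(1+a+10a^2)<3,$$

because this cubic is convex on $[0,\frac19]$, with endpoint values $2.93$ and $2.993\ldots$ □

**Lemma 2.4.** *If (10) holds, then (R2), started at $(0,h,0)$, generates a majorizing chain.*

*Proof.* Put $\beta=a/b\le\frac12$ and $m_1=m+a$. Condition (10) reads

$$\sigma>\beta,\qquad\sigma^2>4\beta^2-2a/m_1 .$$

If $m_1<2b^2/(3a)$, we may raise $m_1$ to this value, since the two inequalities then coincide. So assume $m_1\ge2b^2/(3a)$.

We have $q_n=p_n=(u_n^2-\sigma^2)/2=u_n-u_{n+1}$ and $u_n\downarrow\sigma$. In particular $\sum q_n<\infty$.

Put $\bar\rho(u)=a(u+2\beta)$. For $u\ge\sigma$ we have $u-\bar\rho(u)=b(u-2\beta^2)>0$. We claim that $\rho_n\le\bar\rho(u_n)$ for all $n$; all the triples are then states.

By monotonicity, it suffices to show that $\rho=\bar\rho(u)$ implies $\rho^+\le\rho-ap$. By (14) and $r\le1$, this holds if

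$$J(u):=\bar\rho(u)\Big(u-\frac{\bar\rho(u)}2\Big)-a(1+b)\frac{u^2-\sigma^2}2-H_1(\bar\rho(u))\ge0 .$$

Now $J'(u)=2a^2-aH_1'(\bar\rho(u))\ge0$, so we only have to consider $u=\sigma$.

Let $\rho_*=\bar\rho(\sigma)>3a\beta$. Then $m_1\rho_*>2ab$, and

$$H_1(\rho_*)=2a\rho_*-\frac{2a^2}{m_1}+\frac{(2a-m_1\rho_*)_+^2}{2m_1}\le2a\rho_*-\frac{2a^2(1-a^2)}{m_1}.$$

The fractions are zero if $m=\infty$. Since $1-a^2\ge1-a/2$,

$$J(\sigma)\ge a\Big(1-\frac a2\Big)(\sigma^2-4\beta^2)+\frac{2a^2(1-a^2)}{m_1}\ge a\Big(1-\frac a2\Big)\Big(\sigma^2-4\beta^2+\frac{2a}{m_1}\Big)>0 .$$

This proves the claim.

Let $\ell=\limsup\rho_n\le\rho_*$. By (14) and the continuity and monotonicity of (R2),

$$\ell(\sigma-\ell/2)-H_1(\ell)\le0 .$$

The left side is a concave function of $\ell$. It vanishes at $0$ and equals $J(\sigma)>0$ at $\rho_*$. Hence $\ell=0$. □

**Lemma 2.5.** *If (11) holds, then a majorizing chain exists.*

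*Proof.* Take $h=\frac14$ and use (R1) throughout. Then $s_1=\frac14$ and $q_1\le\frac1{24}$. If $s_n\le0.32$ and $q_n\le\frac1{24}$, then

$$s_{n+1}\le0.25+0.0512+0.0134<0.32,\qquad q_{n+1}\le\frac{0.64}{0.68}\,q_n .$$

The assertion follows by induction. □

**Remark 2.6.** Suppose that the sequence (7) converges and that $M_0t_n<1$ for all $n$. Put

$$s_n=Kt_n,\qquad q_n=s_{n+1}-s_n>0,\qquad p_n=(1-as_n)q_n .$$

These numbers obey (13). If some $s_j\ge1$, then $q_{n+1}\ge q_n$ for all $n\ge j$, which is impossible.

Letting $n\to\infty$ in (13) gives

$$\frac{m-a}2h^2\le-\varphi(\lim s_n)\le\frac12-h,$$

which is (8). Thus $h\le\frac12$, and $(s_n,p_n,0)$ is a majorizing chain.

We can now state the main result.

**Theorem 2.7.** *Let $F,G\colon D\to Y$ be Fréchet differentiable, let $A(x_0)$ have a bounded inverse, and let (3)–(6) hold with $2K\eta\le1$. Suppose that a majorizing chain exists, as is the case under each of (9), (10) and (11). Put $r^\star=\sup(s_n+\rho_n)\le1$, and assume that $\overline U(x_0,r^\star/K)\subseteq D$.*

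*Then (INKM) is well defined, its iterates stay in this ball, and they converge to a solution $x^\star$ of (1). Moreover,*

$$\|x^\star-x_0\|\le\frac{1-\sigma}K,\qquad\|x_n-x^\star\|\le\frac1K\Big(\rho_n+\sum_{j\ge n}q_j\Big).\tag{16}$$

*Equation (1) has no other solution in $D\cap\big(\overline U(x_0,1/K)\cup U(x_0,(1+\sigma)/K)\big)$.*

*Proof.* Replace $F$ by $x\mapsto KA(x_0)^{-1}F(x_0+x/K)$, and do the same for $G$. Then $x_0=0$, $A(0)=I$, and the constants in (3)–(6) become $h,m,a,b$. Define

$$f(x)=F(0)+F'(0)x-F(x),\qquad g(x)=G(0)+G'(0)x-G(x),$$

$$\Phi(x)=-P(0)+f(x)+g(x),\qquad T(x,y)=f(y)-f(x)-f'(x)(y-x).$$

Then $P(x)=x-\Phi(x)$ and $A(x)=I-f'(x)$. Also $\|f'(x)\|\le a\|x\|$ and $\|g'(x)\|\le b\|x\|$. The mean value inequality gives

$$\|f(x)-f(y)\|\le a\frac{\|x\|+\|y\|}2\|x-y\|,\qquad\|g(x)-g(y)\|\le b\frac{\|x\|+\|y\|}2\|x-y\|,\tag{17}$$

$$\|T(x,y)\|\le\|y-x\|\int_0^1\min\big\{m\tau\|y-x\|,\ a\big((2-\tau)\|x\|+\tau\|y\|\big)\big\}\,d\tau.\tag{18}$$

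In particular $\|\Phi(x)\|\le h+\|x\|^2/2$.

We construct points $y_n$, starting with $y_0=0$, such that

$$\|y_n\|\le s_n,\qquad\|P(y_n)\|\le p_n,\qquad\|x_n-y_n\|\le\rho_n,\tag{19}$$

and $\|y_{n+1}-y_n\|\le q_n$.

Assume (19) and omit the index $n$. Since $\|x\|\le r<1$, the Banach lemma shows that $A(x)$ is invertible, with $\|A(x)^{-1}\|\le1/(1-ar)$. So the next iterate $x^+$ exists, and

$$x^+=\Phi(x)+f'(x)(x^+-x).\tag{20}$$

The choice of $y^+$ depends on the rule used at this step. In each case the points at which we evaluate the operators have norm at most $r^\star$, and so lie in $D$.

*Rule (R1).* Here $y=x$, and we take $y^+=x^+$. Then $\|x^+-x\|\le q$. The triangle inequality and (20) give $\|x^+\|\le s^+$. Since

$$P(x^+)=g(x)-g(x^+)-T(x,x^+),$$

estimates (17) and (18) give $\|P(x^+)\|\le p^+$.

*Rule (R2).* Take $y^+=\Phi(y)$. Then $\|y^+\|\le s^+$ and $\|y^+-y\|\le p=q$. By (17),

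$$\|P(y^+)\|=\|\Phi(y)-\Phi(y^+)\|\le\bar sq=p^+ .$$

From (20) we get

$$A(x)(x^+-y^+)=g(x)-g(y)+f'(x)(y^+-y)-T(x,y).$$

By (17) and (18), the terms $g(x)-g(y)$, $f'(x)(y^+-y)$ and $T(x,y)$ are bounded by the three terms in the formula for $(1-ar)\rho^+$. Hence $\|x^+-y^+\|\le\rho^+$.

*Rule (R3).* The map $w\mapsto-P(0)+g(y)+f(w)$ sends $\overline U(0,s^+)$ into itself, with Lipschitz constant $as^+<1$. Let $y^+$ be its fixed point. Then

$$y^+-y=-P(y)+f(y^+)-f(y),\qquad P(y^+)=g(y)-g(y^+).$$

So (17) gives $\|y^+-y\|\le q$ and $\|P(y^+)\|\le p^+$. Furthermore,

$$A(x)(x^+-y^+)=g(x)-g(y)-T(x,y^+),\qquad\|y^+-x\|\le\rho+q .$$

Hence $\|x^+-y^+\|\le\rho^+$. This completes the induction.

Since $\sum q_n<\infty$, the points $y_n$ converge to some $x^\star\in\overline U(0,r^\star)$. Since $p_n\le q_n\to0$, we have $P(x^\star)=0$. The second estimate in (16) follows from (19), and it shows that $x_n\to x^\star$.

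For uniqueness we use the classical argument of [10]. Let $y^\star\in D$ be a solution with $\|y^\star\|\le1$ or $\|y^\star\|<1+\sigma$. From $y^\star=\Phi(y^\star)$ we get $\varphi(\|y^\star\|)\ge0$, so $\|y^\star\|\le1-\sigma$. This applies in particular to $x^\star$.

Apply the part already proved to the real functions

$$F(x)=x-h-ax^2/2,\qquad G(x)=-bx^2/2.\tag{21}$$

Their sum vanishes only at $1\pm\sigma$, so $r^\star\ge1-\sigma$.

Return to the given problem. Let $z_0=0$, $z_{j+1}=\Phi(z_j)$, and let $\tau_0=0$, $\tau_{j+1}=h+\tau_j^2/2$. Then $\tau_j\uparrow1-\sigma$. By induction, $\|z_j\|\le\tau_j\le r^\star$ and, using (17),

$$\|y^\star-z_j\|\le1-\sigma-\tau_j .$$

Thus every such solution equals $\lim z_j$. □

For the chain of Remark 2.6, the required ball has radius $t^\star=\lim t_n$, and (16) gives $\|x_n-x^\star\|\le t^\star-t_n$, as in [4]. Example (21) shows that the uniqueness radius $(1+\sigma)/K$ cannot be increased when $\sigma>0$.

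## 3. EXAMPLES

We first construct problems for which $2K\eta<1$ and yet (INKM) oscillates forever. For $0<\nu<1$ put

$$C_\nu=(1-2\nu)_+^{1+1/\nu},\qquad\Theta(\nu)=\frac{1-C_\nu}{2(1-\nu^2)} .$$

The following function will be a lower bound for the amplitude of the oscillation.

**Lemma 3.1.** *Let $0<\nu<1$ and $\mu>\Theta(\nu)$. There is a positive function $\alpha$ on $[\nu,\infty)$, with locally Lipschitz derivative, such that*

$$2v\alpha(v)-(v^2-\nu^2)\alpha'(v)<\Psi(\alpha(v)),\qquad0<\lim_{v\to\infty}\frac{\alpha(v)}{v^2}<\frac\mu2.\tag{22}$$

*Proof.* For $v\ge\max\{\nu,1-\nu\}$ put

$$\alpha_0(v)=\frac1{4(1-\nu^2)}\left(2+2v+(v^2-\nu^2)\Big[1-C_\nu\Big(\frac{v+\nu}{v-\nu}\Big)^{1/\nu}\Big]\right).$$

The square bracket means $1$ if $\nu\ge\frac12$, and it is at least $2\nu$ otherwise. Thus $\alpha_0>0$. Differentiation gives

$$2v\alpha_0-(v^2-\nu^2)\alpha_0'=2\alpha_0-1\le\Psi(\alpha_0).$$

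If $\nu<\frac12$, put $\alpha_0(v)=v+\nu$ on $[\nu,1-\nu]$. There the left side equals $\alpha_0^2=\Psi(\alpha_0)$. Both formulas take the value $1$ at $v=1-\nu$, so the two differential equations show that their derivatives also agree at that point.

Finally, $\alpha_0(v)/v^2\to\Theta(\nu)/2$, and $\Psi(w)/w$ is strictly increasing. Hence $\alpha=c\,\alpha_0$ satisfies (22) for $c>1$ close enough to $1$. □

**Proposition 3.2.** *Let $0<\nu<1$ and $\Theta(\nu)<\mu<\infty$. For every sufficiently small $a>0$ there are $C^1$ maps $F,G\colon\mathbb R^2\to\mathbb R^2$ and a point $x_0$ that satisfy (3)–(6) in the maximum norm with*

$$M=\mu/a,\qquad M_0=a,\qquad L_0=b=1-a,\qquad\eta=\tfrac12-2a^2\nu^2,$$

*and for which (INKM) is well defined but does not converge.*

*Proof. Step 1: data independent of $a$.* Take $\alpha$ from Lemma 3.1. By (22), we can choose $V>1$ so large that

$$B=\max_{\nu\le v\le V}\frac{\alpha(v)}{\min\{1,v\}}\qquad\text{satisfies}\qquad2B+5<\mu(V^2-\nu^2).$$

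By compactness there is $\varepsilon\in(0,1)$ such that

$$(2v+\varepsilon)\alpha-(v^2-\nu^2)\alpha'+\varepsilon\le(1-\varepsilon)\Psi(\alpha)\qquad\text{on }[\nu,V].\tag{23}$$

Redefine $\alpha$ outside $[\nu,V]$ so that $0<\alpha\le B+2$ on $\mathbb R$ and $\alpha'$ is Lipschitz with compact support.

Choose smooth functions $k,\chi,\theta$ on $\mathbb R$ as follows:

- $k$ is bounded, $k(w)=w$ for $|w|\le B+2$, $0\le k'\le1$, and $|k''|\le2$;
- $\chi$ is supported in $[\frac14,2]$, $\chi(\xi)=\xi$ on $[\frac12,1]$, and $0\le\chi(\xi)\le\min\{|\xi|,1+\varepsilon\}$;
- $0\le\theta'\le1$, and $\theta(t)=t_+$ for $|t|\ge1$.

The function $S(y,z)=z+\theta(y-z)$ equals $\max\{y,z\}$ when $|y-z|\ge1$. Its partial derivatives are nonnegative and add up to $1$.

Put

$$\Gamma(v,w)=k(w)-\operatorname{sgn}(w)\big[\Psi(\alpha(v))-\Psi\big((\alpha(v)-|w|)_+\big)\big].$$

This function is bounded and has a bounded Lipschitz gradient. Its partial derivative

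$$\Gamma_w=k'(w)-2\min\{1,(\alpha(v)-|w|)_+\}$$

takes values in $[-1,1]$ and is $2$-Lipschitz in $w$.

From now on $a$ is small. The constants in the $O$-terms depend only on $\mu$, $\nu$ and the data just chosen.

*Step 2: the operators.* With $h=\eta$, define

$$\xi_0=0,\qquad\xi_{n+1}=\xi_n+\frac{\varphi(\xi_n)}{1-a\xi_n},\qquad v_n=\frac{1-\xi_n}{2a}.$$

Then

$$v_{n+1}=v_n-\frac{a(v_n^2-\nu^2)}{1-a\xi_n}.\tag{24}$$

Since $1-a\xi_n\ge2av_n$, we have $v_n\downarrow\nu$ and $v_{n+1}\ge v_n/2$. Let $N$ be the first index with $v_N\le V$. Then $V<v_{N-1}\le2V$. With $\omega=2a^2/\mu$,

$$\int_{\xi_{N-1}}^{\xi_N}b\xi\,d\xi\ge b(1-4aV)\,\mu(V^2-\nu^2)\,\omega>(2B+4)\omega .$$

Hence there is a smooth function $j$ such that

$$j(\xi)=B+1\ \ (\xi\le\xi_{N-1}),\qquad j(\xi)=-B-3\ \ (\xi\ge\xi_N),\qquad\omega|j'(\xi)|\le b|\xi| .$$

For $x=(\xi,\zeta)$ write $v=(1-\xi)/(2a)$ and $w=\zeta/\omega$. Set

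$$f_2(x)=(1-\varepsilon)a\omega\,\chi(\xi)\Gamma(v,w),\qquad g_2(x)=\omega\,S\big(j(\xi),\,-(b-a^{3/2})\chi(\xi)k(w)\big),$$

$$F(x)=\Big(\xi-\eta-\frac a2\xi^2,\ \zeta-f_2(x)\Big),\qquad G(x)=\Big(-\frac b2\xi^2,\ -g_2(x)\Big),$$

and take $x_0=(0,(B+1)\omega)$.

*Step 3: the hypotheses.* Near $x_0$ we have $f_2=0$ and $g_2=(B+1)\omega$. Thus $P(x_0)=(-\eta,0)$, $F'(x_0)=I$ and $G'(x_0)=0$, which gives (3).

The first components of $F$ and $G$ clearly satisfy (4)–(6). For the second components we must estimate gradients in the $\ell^1$ norm.

The gradient of $f_2$ vanishes for $\xi\le\frac14$. Elsewhere its norm is at most $(1-\varepsilon)a\xi+O(a^2)\le a\xi$. This gives (5).

The function $\partial_\zeta f_2$ is Lipschitz in $\zeta$ with constant $(1-\varepsilon^2)\mu/a$. Its Lipschitz constant in $\xi$, and both partial Lipschitz constants of $\partial_\xi f_2$, are $O(1)$. This gives (4).

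The gradient of $g_2$ is a convex combination of the gradients of $\omega j(\xi)$ and $-\omega(b-a^{3/2})\chi(\xi)k(w)$. The first has norm at most $b|\xi|$. The second vanishes for $\xi\le\frac14$, and elsewhere has norm at most $(b-a^{3/2})\xi+O(a^2)\le b\xi$. This gives (6).

*Step 4: the iterates.* The matrix $A(x)=F'(x)$ is invertible for $|\xi|\le1$. The first component of (2) is the recursion for $\xi_n$. So (INKM) is well defined, $x_n=(\xi_n,\omega w_n)$, and

$$(1-\partial_\zeta f_2)\,w_{n+1}=\frac{g_2+f_2}\omega-w_n\,\partial_\zeta f_2+\frac{\partial_\xi f_2}\omega(\xi_{n+1}-\xi_n),\tag{25}$$

with all functions evaluated at $x_n$.

The last term is always $O(a)$, and it is $O(a^2)$ for $n\ge N$. Indeed,

$$\frac{\partial_\xi f_2}{\omega}=(1-\varepsilon)\Big(a\chi'\Gamma-\frac12\chi\Gamma_v\Big).$$

Here $\Gamma_v$ vanishes unless $v$ lies in a fixed bounded interval, and $\xi_{n+1}-\xi_n=O(a^2)$ whenever $v_n$ lies in a fixed bounded interval.

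Let $n<N$ and $B\le w_n\le B+2$. Then $g_2(x_n)=(B+1)\omega$, and (25) gives $w_{n+1}=B+1+O(a)$. By induction, $B\le w_N\le B+2$. In particular,

$$\alpha(v_n)\le|w_n|\le B+2\tag{26}$$

holds for $n=N$.

Assume (26) for some $n\ge N$. At $x_n$ the function $S$ equals its second argument, and

$$\chi=1-2av_n,\qquad\Gamma_w=1,\qquad\Gamma=w_n-\operatorname{sgn}(w_n)\Psi(\alpha(v_n)).$$

So (25) becomes

$$-\operatorname{sgn}(w_n)\,w_{n+1}=\big(1-a(2v_n+\varepsilon)\big)|w_n|+a(1-\varepsilon)\Psi(\alpha(v_n))+O(a^{3/2}).$$

By (23), (24) and (26), the right side is at least $\alpha(v_{n+1})+a\varepsilon+O(a^{3/2})$. Since $\Psi(\alpha(v_n))\le2\alpha(v_n)\le2v_nB$, it is at most $B+2-4a\nu+O(a^{3/2})$.

For small $a$, therefore, (26) holds for all $n\ge N$, and the signs of $w_n$ alternate. As $\alpha$ has a positive minimum on $[\nu,V]$, the sequence $\{x_n\}$ does not converge. □

**Theorem 3.3.** *The threshold $h^\star$ has the following properties.*

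(a) *Always $\frac14\le h^\star\le\frac12$. If $M<\infty$ and $3M_0(M-M_0)\le L_0^2$, then $h^\star=\frac12$, and the supremum is attained.*

(b) *Let $c>\frac12(1-e^{-2})$. If $M_0(M-M_0)\ge cL_0^2$ and $M_0/L_0>0$ is sufficiently small, depending on $c$, then $h^\star<\frac12$.*

(c) *Formula (12) holds as $M_0/L_0\to0^+$, uniformly in $M\le\infty$ with $3MM_0\ge2K^2$.*

*Proof.* By scaling, $h^\star$ depends only on $a$ and $m$. It is nonincreasing in $m$.

(a) For $h>\frac12$, problem (21) has no solution. The remaining assertions follow from Theorem 2.7.

(b) As $\nu\to0$ we have $\Theta(\nu)\to\frac12(1-e^{-2})$. Choose $\nu$ and $\mu$ with $\Theta(\nu)<\mu<c$. For small $a$ we have $am\ge cb^2\ge\mu$. Proposition 3.2 then gives $h^\star\le\frac12-2a^2\nu^2$.

(c) For $\mu=am\in[\frac23,\infty]$ put $\gamma_a(\mu)=(\frac12-h^\star)/(2a^2)$. In this range the maximum in (10) equals its second entry. For $a\le\frac13$, Theorem 2.7 therefore gives

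$$\gamma_a(\mu)\le\frac1{b^2}-\frac1{2(\mu+a^2)} .$$

The right side tends to $1-1/(2\mu)$ as $a\to0$, uniformly in $\mu$.

Conversely, let $\nu>0$ satisfy $\nu^2<1-1/(2\mu)$. Then $\Theta(\nu)<\mu$, and Proposition 3.2 gives $\gamma_a(\mu)\ge\nu^2$ for small $a$. If $\mu=\infty$, we apply the proposition with any finite value above $\Theta(\nu)$.

So the monotone functions $\gamma_a$ converge pointwise to the continuous function $1-1/(2\mu)$ on the compact interval $[\frac23,\infty]$. The convergence is therefore uniform, and (12) follows. □

**Example 3.4.** Let $X=Y=C[0,1]$, $x_0=0$ and $D=\overline U(0,1)$. Let $\mathcal K$ be an integral operator of norm $1$ with a continuous nonnegative kernel. Consider the Hammerstein equation (1) with

$$F(x)=x-\eta-\mathcal K\psi(x),\qquad G(x)=-\frac{19}{40}\mathcal K(x^2),\qquad\psi(z)=\frac1{20}\int_0^zt\cos(100t)\,dt .$$

Conditions (3)–(6) hold with $M_0=0.05$, $L_0=0.95$ and $M=5.05$.

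With these constants, the condition $2(M+L_0)\eta\le1$ requires $\eta\le\frac1{12}$. By (8), every criterion based on (7) requires $\eta<0.29$. On the other hand,

$$3M_0(M-M_0)=0.75<0.9025=L_0^2 ,$$

so Theorem 2.7 gives convergence for all $0<\eta\le\frac12$.

If the frequency $100$ is replaced by any other number, then (10) with $M=\infty$ still gives convergence for $0<\eta<\frac12-\frac2{361}=0.4944\ldots$ The range allowed by (8) shrinks to zero as the frequency grows.
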